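# From a Few Demonstrated Modules to the Whole Library: Global Guarantees for Outcome-Reward RL on Compositional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) with outcome rewards is thought to turn the material of supervised fine-tuning (SFT) into modules that work in new compositions. Existing convergence proofs assume that the reward already favors each correct step, or that the task has special structure. We prove a global guarantee for **arbitrary verifiers and arbitrary routing**.

Prompts compose at most $L$ modules from a library of $K$, and each module has description length $d$. SFT treats only a random sub-library. RL then down-weights prompts that contain undemonstrated modules and slowly lifts this penalty. Whatever reward SFT attains on its own compositions, policy gradient attains on the whole distribution, up to $\varepsilon$, after polynomially many verifier calls.

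A sub-library of $\tilde O(\kappa L^3d^2/\varepsilon^2)$ modules suffices. Here $\kappa$ measures how strongly modules co-occur, and it is independent of $K$ for hierarchically generated prompts. With fewer than $\kappa/8$ demonstrated modules, or without a curriculum, exponentially many calls can be necessary.

## 1 Introduction

Reasoning models are usually post-trained in two stages, first on worked traces and then against a verifier of final answers. Kong et al. (2026) explain the success of this recipe through reusable skills and routing mechanisms: SFT provides them, and RL makes them usable in new combinations. Their analysis of RL covers one update, in which a reachable event that correlates with reward becomes more likely. It leaves open whether many such updates produce a library whose parts work together. They also ask how a curriculum achieving this could be found.

Prior work obtains convergence by making the reward informative about individual steps. It assumes that correct steps keep an advantage throughout training (Barzilai et al., 2026), studies group compositions (Huang et al., 2026), or verifies the states of shorter subproblems (Rajaraman et al., 2026). A general verifier offers no such help. It accepts lucky traces, rewards shortcuts, and lets one module compensate for another. Appendices A and B give further comparisons.

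We show that a curriculum can replace these assumptions. If SFT picks its modules at random, they form a fair sample of the library. So once the other modules have adapted to their current partners, they earn about as much on average as the demonstrated ones, and giving them more weight costs almost nothing. The difficulty is that the partners have themselves been fitted to the sample. Our main lemma shows that the sample is fair for all policies simultaneously.

Our contributions are:

1. **A path without traps.** Along an explicit one-parameter curriculum, the reward can fall appreciably only when some single module can be improved (Theorem 3.1).
2. **Global guarantees for standard updates.** REINFORCE and conservative policy iteration carry SFT's in-support reward to the full distribution (Theorem 3.2). They nearly match any demonstrator, using a number of traces that depends on the library size only through $\kappa$ (Corollary 3.3).
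3. **Necessity of each ingredient.** SFT alone, RL alone, and SFT followed by unweighted RL all fail in the worst case. The linear dependence on $\kappa$ is optimal (Section 4).

## 2 Reasoning as Composition from a Module Library

### 2.1 The Library Model

**Prompts.** A prompt $P$ is drawn from a distribution $\mu$ on a finite set. It names a set $U(P)\subseteq[K]$ of at most $L$ modules, which may be skills or routers. It may also carry an input, a wiring and any other data. Write
$$\mu_A=\Pr[A\subseteq U(P)],\qquad \mu_a=\mu_{\{a\}}>0,$$
so that $\sum_a\mu_a\le L$.

**Modules and policies.** Module $a$ has a finite class $\mathcal G_a$ of implementations, with $\log|\mathcal G_a|\le d$ and $d\ge1$. A policy $\pi=(\pi_a)$ draws one implementation per module, independently. The policy $\pi^{a\to h}$ replaces $\pi_a$ by the implementation $h$.

**Outcome reward.** The reward $R(p,g)\in[0,1]$ is any function of the prompt and the implementations $(g_a)_{a\in U(p)}$. Put
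$$R_p(\pi)=\mathbb E_{g\sim\pi}R(p,g),\qquad J(\pi)=\mathbb E_{P\sim\mu}R_P(\pi).$$
The learner knows $\mu$ and $U$ and can sample reweighted prompts. It sees $R$ only by submitting rollouts.

*Remark (Why is this hard?).* Let prompts be uniform pairs from a large library, and let each module follow convention 0 or 1. Pay $1$ for agreeing on 0, pay $1/2$ for agreeing on 1, and pay nothing otherwise. Suppose SFT sets a quarter of the modules to 0 and the rest start near 1. Then every module's best response is 1, so local improvement erases the demonstrations and ends at reward $1/2$.

### 2.2 SFT Support, Entanglement and the Curriculum

**The demonstrated sub-library.** Given a budget $s$, put each module in a set $S$ independently with probability $\alpha_a=\min\{1,s\mu_a\}$. Frequent modules are always included, and $\mathbb E|S|\le sL$. SFT sees only prompts with $U(p)\subseteq S$.

**Definition 2.1 (Entanglement).** The entanglement $\kappa$ of $\mu$ is the least $t\ge1$ such that
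$$\Gamma(t):=\sum_{|A|\ge2}|A|\,t^{1-|A|}\,\frac{\mu_A^2}{\prod_{a\in A}\mu_a}\le L .$$

It is always finite and does not involve the verifier.

> **Intuition for Definition 2.1** (proofs in Appendix E). The ratio $\mu_A/\prod_{a\in A}\mu_a$ measures how much more often than chance the modules of $A$ appear together.
>
> - **Independent slots.** If slots are filled independently, with any frequencies, then $\kappa\le2L$.
> - **Hierarchical selection.** Let an arbitrary latent hierarchy assign types to the slots, and let each slot independently draw a module from the law of its type. If every type occurs with probability at least $\omega$, then $\kappa\le2L^2/\omega$.
> - **Sparse composition sets.** Let $\mu$ be uniform on a family of $L$-sets, $L\ge2$, with each module in $r$ sets and each pair in at most one. Then $\kappa\le2Kr^{-1/(L-1)}$.

**Definition 2.2 (Novelty curriculum).** Let $z_a=\mathbf 1\{a\in S\}/\alpha_a$. For $\lambda\in[0,1]$ set
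$$w_a=\lambda+(1-\lambda)z_a,\qquad \mu_\lambda(p)=\frac{\mu(p)}{Z_\lambda}\prod_{a\in U(p)}w_a,\qquad J_\lambda(\pi)=\mathbb E_{P\sim\mu_\lambda}R_P(\pi),$$
where $Z_\lambda$ normalizes. If $Z_0=0$, put $J_0=0$.

Thus $J_0$ is the reward on the SFT support, and $J_1=J$. If all prompts have the same depth and all modules the same frequency, the curriculum weights a prompt by $x^{\#\text{undemonstrated modules}}$ and raises $x$ from 0 to 1.

## 3 Theoretical Framework: Local Improvement → Global Generalization

**From the curriculum to the guarantee.** We first describe the reward landscape along the curriculum and then show that sampled updates can follow it. Throughout, $s\ge2\kappa$ and
$$\varepsilon_s:=125\,Ld\,\sqrt{\kappa/s}\;\log_2(s/\kappa).$$

### 3.1 Landscape: Can RL get trapped along the curriculum?

Define the total gain available from changing undemonstrated modules one at a time:
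$$\operatorname{gap}_\lambda(\pi)=\sum_{a\notin S}\max_{h\in\mathcal G_a}\big[J_\lambda(\pi^{a\to h})-J_\lambda(\pi)\big].$$

**Theorem 3.1 (No traps).** For every $\mu$ and every reward there is a function $\Delta_S\ge0$ whose integral $\delta(S)=\int_0^1\Delta_S(\lambda)\,d\lambda$ satisfies $\mathbb E\,\delta(S)\le\varepsilon_s$, with the following property. Whenever $\delta(S)\le1$,
$$\partial_\lambda J_\lambda(\pi)\ \ge\ -\frac{\operatorname{gap}_\lambda(\pi)}{\lambda}-\Delta_S(\lambda)\qquad\text{for all }\pi\text{ and all }\lambda\in(0,1].\tag{1}$$

**Interpretation.** Take any optimizer whose updates do not lower the current reward, and advance $\lambda$ only while $\operatorname{gap}_\lambda\le\varepsilon\lambda$. Integrating (1) shows that the passage from 0 to 1 loses at most $\delta(S)+\varepsilon$. The pace may be chosen adaptively. Bad local optima of $J$ still exist, but this procedure cannot end at one that is much worse than its starting value $J_0$.

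### 3.2 Learning: Do standard updates follow the curriculum?

To count verifier calls, we specify how a rollout runs.

**Rollouts.** Each named module is called once. Its input is determined in any way by the prompt and the earlier choices, and it returns one of $q$ choices. An implementation maps inputs to $[q]$, and the reward depends on the prompt and the choices. Inputs may be arbitrary strings, and a choice may select a routine that the trace then runs many times.

**Theorem 3.2 (Informal: RL transfers SFT's reward to the whole library).** Let $\varepsilon\in(0,1)$. Start from any policy $\pi_0$, which may depend on $S$, and raise $\lambda$ linearly. For every $S$, each algorithm below returns a policy with
$$\mathbb E\big[J(\pi_{\rm end})\mid S,\pi_0\big]\ \ge\ J_0(\pi_0)-\delta(S)-\varepsilon.\tag{2}$$

**(a) REINFORCE.** Implementations are all tables $[m]\to[q]$, each table entry has a softmax policy, and initial probabilities are at least $e^{-B}$ with $B\ge1$. With one rollout per step and a small log-barrier, $\operatorname{poly}(K,L,m,q,B,1/\varepsilon)$ calls suffice.

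**(b) Conservative policy iteration.** The classes $\mathcal G_a$ are arbitrary, and each round solves one weighted classification problem per module. Then $O(Kdq^2L^8/\varepsilon^7)$ calls suffice.

Appendix D gives the algorithms and their parameters. The policy $\pi_0$ need not have identified any true module. It may overfit $S$ or use a private code, and it may be wrong everywhere outside $S$. In (b), the number of prompts seen is linear in $K$, although $\mu$ may be spread over about $K^L$ compositions.

**Corollary 3.3 (End-to-end guarantee).** Fix any library $f\in\prod_a\mathcal G_a$, and take $s=\tilde O(\kappa L^2d^2/\varepsilon^2)$ so that $\varepsilon_s\le\varepsilon$. Fit the modules of $S$ to $\lceil(dsL+1)/\varepsilon\rceil$ traces of $f$ on prompts from $\mu_0$, and then run either algorithm. Then
$$\mathbb E\,J(\pi_{\rm end})\ge J(f)-5\varepsilon .$$
If $f$ is optimal, the result is globally optimal up to $5\varepsilon$.

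**Division of labor.** SFT solves a coordination problem on a small sample of modules, by supplying one way for them to work together. RL solves only one-module problems. The curriculum arranges these so that their solutions stay compatible.

## 4 Lower Bounds: What SFT, RL and the Curriculum Each Contribute

### 4.1 Finding 1: Broad SFT Coverage Does Not Replace the Curriculum

**Proposition 4.1.** For all $K\ge L$ there is a random task with $q=2$, $d=1$, $\kappa\le2L$ and optimal reward 1 for which the following holds. A learner that is shown at most $K/2$ correct modules, and then makes $T$ verifier calls on prompts drawn in advance from $\mu$, has expected final reward at most $(T+1)(3/4)^L$.

The case $T=0$ is SFT alone. On the same task, Corollary 3.3 succeeds with $\operatorname{poly}(L/\varepsilon)$ traces and $K\operatorname{poly}(L/\varepsilon)$ calls.

Training each new module only beside demonstrated ones is also insufficient. Suppose the verifier tolerates one wrong module. A policy that is wrong exactly outside $S$ is then perfect on prompts with at most one new module, and it fails on all others.

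### 4.2 Finding 2: No Curriculum Replaces the Demonstrations

**Proposition 4.2.** For all $r\ge1$ and $L\ge2$ there are random tasks with arbitrarily large $K$, with $q=2$, $d=1$, $r(L-1)\le\kappa\le2rL$ and optimal reward 1, for which the following holds. A learner that is shown at most $\kappa/8$ correct modules of its choice, and then makes $T$ adaptive verifier calls on any prompts, has expected final reward at most $\frac12+(T+1)2^{-L/2}$.

> **Takeaway.** In the worst case, the number of modules that SFT must demonstrate for RL to avoid an exponential search is $\kappa$, up to factors polynomial in $L$, $d$ and $1/\varepsilon$.

## 5 Conclusion

We proved that outcome-reward RL can extend competence on a small random sub-library to the whole compositional distribution, for any verifier. Identification of the true modules is not needed for this.

**Implications for curriculum design.** Kong et al. recommend covering every atom in SFT and spending RL on compositions outside its support. Proposition 4.1 supports broad coverage when RL prompts are unweighted. With reweighting, a representative sample is enough. RL should then begin near the SFT support and leave it gradually. The weights can be computed from prompt statistics alone.

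**Limitations and future work.** Policies are modular, and prompts name their modules. The finite-sample bounds allow one decision per module in a rollout, although Theorem 3.1 has no such restriction. The guarantee concerns $\mu$ and says nothing about depths outside its support. The constants make it vacuous for a library of 24 skills, and we do not know the best dependence on $L$ and $d$.

## Appendix A. Related Work

**Outcome rewards and composition.** Barzilai et al. prove convergence under a uniform advantage for correct steps and exhibit suboptimal limits without it. Huang et al. analyze transformers under curricula over length, and they list long-tailed skills as a case their theory does not cover. Rajaraman et al. learn semiautomata by splitting instances and verifying terminal states. He et al. transfer compound accuracy to atoms when errors cannot be recovered from.

**Learning from an expert.** Kakade and Langford introduced the update in Theorem 3.2(b). Bagnell et al. compete with an expert by training a separate policy for each time step from the expert's state distribution. Daumé et al. gradually withdraw an expert that can be queried at every state, and our curriculum borrows that idea. Here the expert is unavailable on almost all modules, and a reweighted sample stands in for it.

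**Positioning.** To our knowledge, Theorem 3.2 is the first global guarantee for outcome-only policy gradient over shared modules that holds for every verifier and needs demonstrations of only a small part of the library.

## Appendix B. Detailed Discussions with Existing Work

**Comparison with Kong et al. (2026).** Their enrichment result assumes a positive reward gap for the desired event. Their composition theorem assumes that every required local configuration was seen in training. We use neither assumption. We also do not address their identification question.

**Comparison with sampling for constraint satisfaction.** Modules can be read as variables and prompts as hidden constraints. That a random sub-instance has nearly the same optimum as the whole is the subject of Alon et al. and Barak et al. For dense instances, Bernasconi et al. obtain polynomial dependence on arity and polylogarithmic dependence on the alphabet. Bei and Wu, and Bender and Krauthgamer for Max-Cut, obtain the rate $\varepsilon^{-2}$. We claim no novelty for comparing optima. Co-occurrence sums like $\Gamma$ also appear in sparse random combinatorics (Schacht).

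The closest algorithms are the greedy extension of Mathieu and Schudy for dense instances, and those of Ghoshal et al. for Max 2-Lin and nearly satisfiable Max 3-Lin with advice. Both read explicit constraints. Our theorem concerns gradient dynamics with bandit feedback, from any starting policy, at every arity and density.

## Appendix C. Proof of Theorem 3.1

**Proof roadmap.** The derivative in $\lambda$ compares the average payoff in the library with the average payoff in $S$. We bound this difference for best-response payoffs. To do so, we approximate the policy by random sketches of increasing size. A small sketch has few possible values, while successive large sketches are close to each other. This combines Maurey's sampling argument with Dudley's chaining.

Let $\nu=(\nu_b)$ be finite measures on the classes $\mathcal G_b$. Abbreviating $U=U(P)$, define
$$G_a(h;\nu)=\mathbb E_{P\sim\mu}\Big[\mathbf 1\{a\in U\}\sum_{g_{U\setminus a}}R\big(P,(h,g_{U\setminus a})\big)\prod_{b\in U\setminus a}\nu_b(g_b)\Big],\qquad v_a(\nu)=\max_hG_a(h;\nu).$$
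Let $M_a(\nu)$ be $G_a$ with $R$ replaced by 1. None of these involves $\nu_a$, and $M_a$ involves only the total masses $u_b=\nu_b(\mathcal G_b)$. Note also that $\mathbb Ez_a=1$ and $\operatorname{Var}z_a\le1/(s\mu_a)$.

**Lemma C.1.** Suppose the $u_b$ are independent with mean 1 and variance at most $1/(t\mu_b)$, where $t\ge\kappa$. Then $\mathbb EM_a=\mu_a$ and $\sum_a\operatorname{Var}(M_a)/\mu_a\le L\kappa/t$.

*Proof.* Expand $M_a=\sum_{A\ni a}\mu_A\prod_{b\in A\setminus a}(u_b-1)$. The terms are orthogonal, so the sum in question is at most $\Gamma(t)\le(\kappa/t)\Gamma(\kappa)$. ∎

The next lemma is the Poisson form of Janson's inequality (see also Bachmann and Peccati).

**Lemma C.2.** Let $X=\sum_Ac_A\prod_{i\in A}N_i$, with $c_A\ge0$ and independent Poisson variables $N_i$. Then $\operatorname{Var}X$ is nondecreasing in the coefficients, and for $x>0$,
$$\Pr[X\le\mathbb EX-x]\le e^{-x^2/(2\operatorname{Var}X)}.$$

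*Proof.* Put $m_A=\prod_{i\in A}\mathbb EN_i$ and $D_A=X(N+\mathbf 1_A)-X(N)$. The latter is nonnegative and nondecreasing in $N$. The Poisson identity
$$\mathbb E\Big[\phi(N)\prod_{i\in A}N_i\Big]=m_A\,\mathbb E\phi(N+\mathbf 1_A)$$
gives $\operatorname{Var}X=\sum_Ac_Am_A\mathbb ED_A$, which proves the first claim.

For $\beta\ge0$ let $\psi(\beta)=\mathbb Ee^{-\beta X}$. Nonincreasing functions of independent variables are positively correlated (Harris's inequality), so
$$-\psi'(\beta)=\sum_Ac_Am_A\mathbb E\big[e^{-\beta X}e^{-\beta D_A}\big]\ge\psi(\beta)\,(\mathbb EX-\beta\operatorname{Var}X).$$
Integrating gives $\mathbb Ee^{-\beta(X-\mathbb EX)}\le e^{\beta^2\operatorname{Var}X/2}$. Apply Chernoff's bound. ∎

**Lemma C.3 (The sample is fair for every policy).** Fix $\lambda$, let $\rho=Ld\sqrt{\kappa/s}$, and write $w\pi=(w_b\pi_b)_b$. Then
$$D(\lambda):=\max_\pi\Big|\sum_a(z_a-1)\,v_a(w\pi)\Big|\quad\text{satisfies}\quad\mathbb ED(\lambda)\le60\rho\log_2(s/\kappa).$$

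*Proof.* Let $\pi=\pi(S)$ attain the maximum. Given $S$, take independent Poisson processes $(N^t_{b,h})_{t\ge0}$ with rates $\mu_bw_b\pi_b(h)$. Define the sketch
$$\nu^t_b(h)=\frac{N^t_{b,h}}{t\mu_b}.$$
The total count $N^t_b=\sum_hN^t_{b,h}$ has rate $\mu_bw_b$, which does not involve $\pi$. Hence the pairs $(z_b,N_b)$ are independent across $b$.

Below, $2\kappa\le t\le s$. The mass $N_b^t/(t\mu_b)$ has mean 1 and variance $\operatorname{Var}w_b+1/(t\mu_b)\le2/(t\mu_b)$. Put $\sigma_{a,t}^2=\operatorname{Var}(M_a(\nu^t)\mid S)$, which is a function of $z_{-a}=(z_b)_{b\ne a}$ only. Lemma C.1 gives
$$\sum_a\frac{\mathbb E\sigma_{a,t}^2}{\mu_a}\le\sum_a\frac{\operatorname{Var}M_a(\nu^t)}{\mu_a}\le\frac{2L\kappa}{t}.\tag{3}$$

**Step 1: Sketches are accurate.** Condition on $S$. Lemma C.2 applies to the $2|\mathcal G_a|$ polynomials $G_a(h;\nu^t)$ and $M_a(\nu^t)-G_a(h;\nu^t)$. Their means are their values at $w\pi$, and their variances are at most $\sigma^2=\sigma^2_{a,t}$. Let $W\ge0$ be the largest amount by which one of them falls below its mean. Then
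$$\mathbb E[W^2\mid S]\le\int_0^\infty\min\{1,2e^{d-x/(2\sigma^2)}\}\,dx\le6d\sigma^2 .$$
An upward deviation of $G_a$ is at most $W+|M_a(\nu^t)-M_a(w\pi)|$. Since $(1+\sqrt{6d})^2\le12d$,
$$\mathbb E\big[(v_a(\nu^t)-v_a(w\pi))^2\mid S\big]\le12d\,\sigma^2_{a,t}.\tag{4}$$

**Step 2: Small sketches cannot overfit $S$.** Let $Y\in\mathbb R^K$ be a fixed function of the processes up to time $t$, such that $Y_a$ does not involve the processes of module $a$. Suppose that
$$\mathbb E[Y_a^2\mid S]\le V_a(z_{-a}),\qquad \sum_a\mathbb EV_a/\mu_a\le V.$$
We claim that
$$\mathbb E\Big|\sum_a(z_a-1)Y_a\Big|\le5\sqrt{dtLV/s}.\tag{5}$$

Let $\mathcal N$ record all total-count processes up to time $t$, and put $\bar z_a=\mathbb E[z_a\mid\mathcal N]$. Given $\mathcal N$, the $z_a$ remain independent, and the law of $z_a$ depends only on $N_a$. Given $S$, the variable $Y_a$ is independent of $N_a$. So for every $\phi=\phi(z_a,N_a)\ge0$,
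$$\mathbb E[\phi Y_a^2]\le\mathbb E\phi\cdot\mathbb EV_a,\qquad \mathbb E[\phi|Y_a|]\le\mathbb E\phi\cdot\sqrt{\mathbb EV_a}.\tag{6}$$

*Bias.* If $\alpha_a=1$, then $\bar z_a=1$. Otherwise $\bar z_a\le1$ on $\{N_a^t=0\}$, because membership in $S$ can only raise the rate. The complementary event has probability at most $t\mu_a$, and on it $\bar z_a\le1/(s\mu_a)$. Since $\mathbb E\bar z_a=1$, we get $\mathbb E|\bar z_a-1|\le2t/s$. By (6) and Cauchy–Schwarz,
$$\mathbb E\sum_a|\bar z_a-1||Y_a|\le\frac{2t}{s}\sqrt{LV}\le2\sqrt{tLV/s}.$$

*Fluctuation.* Let $\chi_a=(z_a-\bar z_a)^2+\operatorname{Var}(z_a\mid\mathcal N)$, so that $\mathbb E\chi_a\le2/(s\mu_a)$. As in Bercu and Touati, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for every fixed vector $y$ and real $\beta$,
$$\mathbb E\Big[\exp\Big(\beta\sum_a(z_a-\bar z_a)y_a-\frac{\beta^2}2\sum_a\chi_ay_a^2\Big)\,\Big|\,\mathcal N\Big]\le1 .$$
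Given $\mathcal N$, only the implementation attached to each arrival is unknown. So $Y$ has at most $\exp(d\sum_bN_b^t)$ possible values, and $\mathbb E\sum_bN^t_b\le tL$. Sum the last display over these values and over both signs of $\beta$, and apply Jensen's inequality. Together with (6), this gives for $\beta>0$
$$\mathbb E\Big|\sum_a(z_a-\bar z_a)Y_a\Big|\le\frac{\log2+dtL}{\beta}+\frac{\beta V}{s}.$$
The best $\beta$ makes this at most $2\sqrt{2dtLV/s}$. Adding the bias proves (5).

**Step 3: Chain the scales.** Let $t_j=2^{j+1}\kappa$ for $0\le j\le\ell$, where $s/2<t_\ell\le s$. Decompose
$$v(w\pi)=v(\nu^{t_0})+\sum_{j=1}^{\ell}\big[v(\nu^{t_j})-v(\nu^{t_{j-1}})\big]+\big[v(w\pi)-v(\nu^{t_\ell})\big].$$

- For the first term, $0\le v_a\le M_a$. Take $V_a=\mathbb E[M_a(\nu^{t_0})^2\mid S]$. By (3) we may use $V=2L$, and (5) gives $10\rho$.
- For increment $j$, (4) allows $V_a=24d(\sigma^2_{a,t_j}+\sigma^2_{a,t_{j-1}})$. By (3) we may use $V=144dL\kappa/t_j$, and (5) gives $60\rho$.
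- For the last term, $z_a$ is independent of $\sigma_{a,t_\ell}$ and $\mathbb E|z_a-1|\le2$. By (4), (3) and Cauchy–Schwarz, its contribution is at most $2\sqrt{12d\cdot L\cdot4L\kappa/s}\le14\rho$.

The total is at most $60(\ell+1)\rho\le60\rho\log_2(s/\kappa)$. ∎

*Proof of Theorem 3.1.* Set $\Delta_S(\lambda)=2D(\lambda)+2|Z'_\lambda|$. We have
$$Z_\lambda=1+\sum_{k=1}^L(1-\lambda)^kH_k,\qquad H_k=\sum_{|A|=k}\mu_A\prod_{a\in A}(z_a-1).$$
By orthogonality, $\sum_k\mathbb EH_k^2\le(L+\Gamma(s))/s\le2L/s$. Hence
$$\mathbb E\int_0^1|Z'_\lambda|\,d\lambda\le\sum_k\mathbb E|H_k|\le L\sqrt{2/s}.$$
With Lemma C.3 this gives $\mathbb E\delta(S)\le\varepsilon_s$.

Suppose $\delta(S)\le1$. Since $Z_1=1$, we have $Z_\lambda\ge1/2$ throughout. Fix $\pi$, and write
$$F_\lambda=Z_\lambda J_\lambda(\pi),\qquad v_a=v_a(w\pi),\qquad \bar G_a=\sum_h\pi_a(h)G_a(h;w\pi)\le v_a.$$
Because $1-z_a\le0$ on $S$ and $1-z_a=1$ off $S$,
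$$F'_\lambda=\sum_a(1-z_a)\bar G_a\ \ge\ \sum_a(1-z_a)v_a-\sum_{a\notin S}(v_a-\bar G_a).$$
The first sum on the right is at least $-D(\lambda)$. For $a\notin S$ we have $w_a=\lambda$, so
$$J_\lambda(\pi^{a\to h})-J_\lambda(\pi)=\frac{\lambda}{Z_\lambda}\big(G_a(h;w\pi)-\bar G_a\big).$$
The second sum therefore equals $Z_\lambda\operatorname{gap}_\lambda(\pi)/\lambda$. Substituting into $\partial_\lambda J_\lambda=(F'_\lambda-J_\lambda Z'_\lambda)/Z_\lambda$ gives (1). ∎

## Appendix D. Formal Theorem 3.2 and Its Proof

Put $\gamma=\varepsilon/(6L)$ and $\lambda_k=\gamma+(1-2\gamma)k/T$. Round $k\in\{1,\dots,T\}$ turns $\pi_{k-1}$ into $\pi_k$ using prompts from $\mu_{\lambda_k}$.

**Algorithm (a).** There are $n=Km$ table entries $c$, each with policy $\pi_c=\operatorname{softmax}(\theta_c)$. Let $\Lambda(\theta)=\frac1q\sum_{c,y}\log\pi_c(y)$. Each round samples one rollout and updates
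$$\theta\leftarrow\theta+\eta\Big(R\sum_{\text{calls }(c,y)}\nabla\log\pi_c(y)+\tau\nabla\Lambda\Big),$$
where
$$\tau=\frac{\varepsilon\gamma}{6nB},\qquad T=\Big\lceil\frac{84L^4q^4}{\varepsilon\gamma^2\tau^4}\Big\rceil,\qquad\eta=\frac{Lq^2}{\gamma T\tau^2}.$$

**Algorithm (b).** Use $T=\lceil9L^2/(\varepsilon\gamma^2)\rceil$ rounds of $n'=\lceil5L^2q^2dK/(\varepsilon\gamma)^2\rceil$ rollouts each.

In rollout $j$, draw a position in $[L]$ and a choice $y_j\in[q]$ uniformly. If the sorted list $U(P)$ has a module $a_j\notin S$ at that position, force its choice to $y_j$ and record its input $x_j$ and the reward $R_j$. For each $a\notin S$, let $g_a\in\mathcal G_a$ maximize
$$\hat Q_a(h)=\frac{Lq}{n'}\sum_jR_j\,\mathbf 1\{a_j=a,\ h(x_j)=y_j\}.$$
Then mix $g_a$ into $\pi_a$ with weight $\eta=1/(\gamma T)$.

**Theorem D.1.** In the settings (a) and (b) of Theorem 3.2, these algorithms satisfy (2) with $\pi_{\rm end}=\pi_T$.

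*Proof.* We may assume $\delta(S)\le1$, since otherwise (2) is trivial.

**Step 1: The two ends.** Since $w_a(\gamma)\ge(1-\gamma)w_a(0)$, every policy satisfies
$$J_\gamma\ge(1-L\gamma)\frac{Z_0}{Z_\gamma}J_0\ge J_0-L\gamma-\int_0^\gamma\Delta_S .$$
Since $w_a(1-\gamma)\ge1-\gamma$, the same argument applied to $1-R$ gives
$$J_1\ge J_{1-\gamma}-L\gamma-\int_{1-\gamma}^1\Delta_S.$$

**Step 2: The middle.** On $[\gamma,1-\gamma]$ we have $|\partial_\lambda\log w_a|\le1/\gamma$, and so $\|\partial_\lambda\mu_\lambda\|_1\le2L/\gamma$. Moreover,
$$\operatorname{gap}_\lambda(\pi)=\max_g\ \mathbb E_{\mu_\lambda}\sum_{a\in U\setminus S}\big[R_P(\pi^{a\to g_a})-R_P(\pi)\big].$$
The integrand lies in $[-L,L]$. Thus the gap is at most $L$ and is $(2L^2/\gamma)$-Lipschitz in $\lambda$.

Integrate (1) over $[\lambda_{k-1},\lambda_k]$ at the policy $\pi_{k-1}$, sum over $k$, and add Step 1. This gives
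$$J(\pi_T)\ge J_0(\pi_0)-\delta(S)-\frac\varepsilon3-\frac{2L^2}{\gamma^2T}+\sum_{k=1}^TI_k,\tag{7}$$
where
$$I_k=J_{\lambda_k}(\pi_k)-J_{\lambda_k}(\pi_{k-1})-\frac{\operatorname{gap}_{\lambda_k}(\pi_{k-1})}{\gamma T}.$$

**Step 3a: REINFORCE.** Let $\Phi=J_{\lambda_k}+\tau\Lambda$. A rollout's score has squared norm at most $2L$, and $\|\tau\nabla\Lambda\|\le1$. So the update direction is an unbiased estimate of $\nabla\Phi$ with squared norm at most $6L$.

The Hessians of a rollout's log-probability and of $\Lambda$ have norm at most 1. Hence $\|\nabla^2\Phi\|\le2L+2\le4L$, and the step raises $\Phi$ in expectation by at least
$$\eta\|\nabla\Phi\|^2-12L^2\eta^2.$$

We bound the gap by the log-barrier argument of Agarwal et al. Let $A_c(y)$ be the change in $J_{\lambda_k}$ when entry $c$ is set to $y$. Then
$$\frac{\partial\Phi}{\partial\theta_{c,y}}=\pi_c(y)\big(A_c(y)-\tau\big)+\frac\tau q .$$
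If $\|\nabla\Phi\|\le\tau/q$, then every $A_c(y)\le\tau$. Each module is called once, so gains add over its entries, and the gap is at most $n\tau$. In all cases, therefore,
$$\operatorname{gap}\le n\tau+Lq^2\|\nabla\Phi\|^2/\tau^2 .$$

Our choice of $\eta$ cancels the two gradient terms in $\mathbb EI_k$. The barrier terms telescope, with $\Lambda\le0$ and $\Lambda(\theta_0)\ge-nB$. So
$$\sum_k\mathbb EI_k\ge-\tau nB-\frac{n\tau}\gamma-12L^2T\eta^2 .$$
The first two losses are each at most $\varepsilon/6$. The third, together with $2L^2/(\gamma^2T)$, is at most $14L^4q^4/(\gamma^2\tau^4T)\le\varepsilon/6$. Now (7) gives (2).

**Step 3b: Conservative policy iteration.** A module's input does not depend on its own implementation. Hence
$$\mathbb E\hat Q_a(h)=Q_a(h):=\mathbb E_{\mu_{\lambda_k}}\big[\mathbf 1\{a\in U\}R_P(\pi^{a\to h})\big].$$
For each of at most $e^{dK}$ libraries $g$, the sum $\sum_{a\notin S}\hat Q_a(g_a)$ averages $n'$ independent variables in $[0,Lq]$. By Hoeffding's maximal inequality, the chosen $g$ has expected suboptimality for $\sum_{a\notin S}Q_a(g_a)$ at most
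$$Lq\sqrt{dK/(2n')}\le\varepsilon\gamma/3.$$

Now view $J_{\lambda_k}$ as a function of the mixing weight. Its derivative at 0 has expectation at least $\operatorname{gap}-\varepsilon\gamma/3$. Its second derivative is at most $2L^2$ in absolute value, because each $R_p$ is multi-affine in at most $L$ modules and takes values in $[0,1]$. Therefore
$$\sum_k\mathbb EI_k\ge-\frac\varepsilon3-\frac{L^2}{\gamma^2T}.$$
Since $3L^2/(\gamma^2T)\le\varepsilon/3$, (7) gives (2). The number of calls is $Tn'=O(Kdq^2L^8/\varepsilon^7)$. ∎

*Proof of Corollary 3.3.* The library $f$ does not depend on $S$, so $\mathbb E[Z_0J_0(f)]=J(f)$. Also $|1-Z_0|\le\delta(S)/2$. Hence $\mathbb EJ_0(f)\ge J(f)-\varepsilon/2$.

Choose any implementations on $S$ that agree with the $n_0$ traces, skipping SFT if $Z_0=0$. There are at most $e^{d|S|}$ candidates. The probability that the chosen one departs from $f$'s trace on more than an $x$-fraction of $\mu_0$ is thus at most $e^{d|S|-n_0x}$. Integrating over $x$, the expected fraction is at most $(d\,\mathbb E|S|+1)/n_0\le\varepsilon$.

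Initialize the other modules arbitrarily. For (a), mix every entry with the uniform law at rate $\varepsilon/L$. This costs at most $\varepsilon$ and allows $B=1+\log(Lq/\varepsilon)$. Finally, (2) loses at most $2\varepsilon$ in expectation. ∎

## Appendix E. Entanglement Bounds and Proofs for Section 4

**A sufficient condition.** Suppose $\mu_A\le c^{|A|-1}\prod_{a\in A}\mu_a$ for all $A$ with $|A|\ge2$. Since $\sum_{|A|=k}\mu_A\le\binom Lk$,
$$\Gamma(t)\le L\big[(1+c/t)^{L-1}-1\big],\qquad\text{and so}\qquad\kappa\le\max\{1,2cL\}.\tag{8}$$

- For independent slots, occupancy counts are negatively associated (Dubhashi and Ranjan). So $\mu_A\le\prod_{a\in A}\mu_a$, and $c=1$ works.
- For hierarchical selection, apply this conditionally on the types. If $p_a$ is the largest probability that any type gives to $a$, then $\Pr[a\in U\mid\text{types}]\le Lp_a\le(L/\omega)\mu_a$. Use this bound on all factors but one and average the last. This gives $c=L/\omega$.
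- For sparse families, $\mu_a=L/K$ and $\mu_A\le L/(Kr)$ when $|A|\ge2$. This gives $c=(K/L)r^{-1/(L-1)}$.

*Proof of Proposition 4.1.* Let $U$ be a uniform $L$-subset of $[K]$, so that (8) holds with $c=1$. Give each module an independent uniform secret bit. An implementation outputs a constant bit, and the reward is 1 exactly when all named modules output their secrets.

Condition on the revealed set $S$ and its bits. Run the learner with every verifier answer replaced by 0. Its $T$ rollouts, and one test rollout of its final policy, are then independent of the hidden bits. Each is correct with probability at most
$$\mathbb E\,2^{-|U\setminus S|}\le(3/4)^L.$$
The inequality holds because sampling with replacement can only increase the mean of a convex function of the sum (Hoeffding, Theorem 4). The real run agrees with this one until the first correct rollout, so a union bound finishes the proof. ∎

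*Proof of Proposition 4.2.* Take $r$ groups of $L$ slots. Give every slot the same number of modules, all sharing one uniform secret bit. A prompt picks a uniform group and a uniform module in each of its slots, and the reward is as above.

The first inequality in (8) is an equality with $c=r$. So $\kappa=r/(2^{1/(L-1)}-1)$, which lies in $[r(L-1),2rL]$.

At most $rL/4$ secrets are revealed, so at least half of the groups keep at least $L/2$ hidden bits. Fix such a group and condition on all other secrets. Replace the answers on this group's prompts by 0. As before, a test rollout in this group succeeds with probability at most $(T+1)2^{-L/2}$. Averaging over the groups proves the claim. ∎
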